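# CAPPED SPIM: CONTROL LIMITS COLLAPSE ALTERNATING STOCHASTIC OPTIMAL CONTROL BETWEEN GAUSSIANS OF UNEQUAL VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schrödinger Potential Iteration Matching (SPIM) computes a Schrödinger bridge by exchanging boundary values between a forward and a reverse stochastic optimal control (SOC) problem. Its convergence theorem assumes unrestricted controls, while its implementation caps their norm. We show that a cap can destroy the result even when the true bridge almost never reaches it. We take a reversible Brownian reference on $\mathbb R^d$, centered isotropic Gaussian endpoints with a narrower target, a quadratic initialization, and exact solves of both capped problems. For a common cap $M\ge C\sqrt d$, the capped iteration follows the uncapped one within $e^{-cM^2}$ in total variation for $cM^2/d$ rounds. After $CM^2/d$ rounds it has collapsed permanently: almost all terminal mass lies in a small ball that the target rarely visits. This happens even when the iteration starts at the exact solution. On a large compact ball, the capped iteration converges geometrically to a collapsed limit. Unequal caps have a threshold of order $d/M$. Lowering the reverse cap by a small multiple of $d/M$ leaves the collapse intact, while a large multiple keeps the iteration accurate for $e^{cM^2}$ rounds.

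## 1 INTRODUCTION

A Schrödinger bridge (SB) steers a diffusion between two prescribed laws at minimal control cost (Léonard, 2013). SPIM (Anonymous, 2027) computes it by alternating two terminal-cost SOC problems. With exact unrestricted solves on a compact space, the values converge geometrically. With inexact solves, the available guarantee needs a small value error at every state. The implementation also bounds the norm of the controls, as a stabilizer. This raises a practical question: is a cap harmless when the optimal bridge almost never reaches it?

We answer this question negatively by analyzing **capped SPIM**, in which each solver returns the exact optimum among capped controls. There is no sampling, discretization, or training error. The transport from $\mathcal N(0,2I)$ to $\mathcal N(0,I)$ is already a counterexample. Here SPIM's zero initialization is the exact solution, and the optimal control exceeds a cap $M\ge C\sqrt d$ with probability at most $e^{-cM^2}$. Nevertheless, after $O(M^2/d)$ rounds, the forward process sends almost all its mass close to the origin. If $M$ is a large fixed multiple of $\sqrt d$, the cap is exponentially unlikely to bind on the true bridge, yet failure takes a number of rounds independent of $d$.

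To see the mechanism, view the boundary exchange as a zero-sum game. The reverse controller can push outward at full strength, and the forward controller can only cancel that push. The noise then carries the state into the tails, where the two endpoint energies differ by an unbounded amount. The values record this difference and pass it back to typical states.

The paper makes three contributions:

- For isotropic Gaussian endpoints with a narrower target and equal large caps, we prove that collapse takes $\Theta(M^2/d)$ rounds, with constants independent of the dimension.
- We give a compact example with a uniformly positive kernel in which capped SPIM converges geometrically to a collapsed limit.
- We locate, up to constants, the gap between the two caps that postpones collapse for exponentially many rounds.

## 2 Background and Related Work

We first describe the bridge problem and then the capped iteration.

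### 2.1 Gaussian Schrödinger Bridge Problem

The reference is Brownian motion on $[0,1]$, reversible with respect to volume. The state space is $\mathbb R^d$, except in Theorem 3.3, where it is a centered ball with normal reflection. There is no running cost. Both directions have zero reference drift, and SPIM's relative energies equal the endpoint energies. We take $\mu_i\propto e^{-E_i}$ with

$$E_0(x)=\tfrac b2|x|^2,\qquad E_1(x)=\tfrac a2|x|^2,\qquad a>b>0. \tag{1}$$

### 2.2 Capped Stochastic Optimal Control Problem

For $dX_t=u_t\,dt+dW_t$ and $X_0=x$, define

$$\mathsf S_Mf(x)=\inf_{|u_t|\le M}\mathbb E\Big[\frac12\int_0^1|u_t|^2dt+f(X_1)\Big]. \tag{2}$$

The optimal feedback is the negative value gradient, clipped to norm $M$. The number $\mathsf S_Mf(x)$ is the cost-to-go of that feedback. Estimating the cost-to-go is how Anonymous (2027, Appendix C) suggests obtaining a boundary value from a policy.

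With forward cap $M$ and reverse cap $N$, one SPIM round updates the forward terminal cost by

$$\boxed{g_{k+1}=\mathcal Tg_k,\qquad \mathcal Tg=E_1-\mathsf S_N\big(E_0-\mathsf S_Mg\big).} \tag{3}$$

Unless stated otherwise, $g_0=\frac{\gamma_0}2|x|^2$ with $\gamma_0>0$. This includes the zero boundary value ($\gamma_0=a$) and the exact solution on $\mathbb R^d$.

Let $\mathsf P_k$ be the law of the optimal capped forward process for $g_k$, started from $\mu_0$. Let $\mathsf P_k^\infty$ be the corresponding law of the uncapped iteration, and let $\mathsf P^\star$ be the bridge. Constants $c,C>0$ depend only on $a,b,\gamma_0$, and on $\varepsilon$ where it appears.

### 2.3 Related Work

**Exact potential iteration.** Hilbert-metric contraction for bridges is due to Chen et al. (2016), and Anonymous (2027) transfers it to SOC values. For Gaussian endpoints, the iteration reduces to a Riccati recursion (Akyildiz et al., 2024). These results concern unrestricted controls.

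**Inexact and modified solves.** The closest earlier result is Theorem C.1 of Anonymous (2027), which bounds the effect of uniformly small value errors. A cap produces large errors in the tails, so that theorem does not determine its effect. Bondar et al. (2026) and Behjoo (2026) study other departures from the classical iteration, caused by mismatched noise channels and by risk sensitivity. In dynamic programming, approximate value iteration can diverge although the solution is representable (Tsitsiklis & Van Roy, 1996). That example uses an expansive projection, whereas (3) is monotone and nonexpansive. We know of no earlier analysis of (3).

**Bounded controls and games.** Our proofs use the optimality of full-strength radial controls (Ikeda & Watanabe, 1977), the path-exchange argument of Karlin & McGregor (1959), and bounds that let a controller see the noise in advance (Brown et al., 2010). The game interpretation resembles tug-of-war with noise (Peres & Sheffield, 2008).

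## 3 Collapse of Capped SPIM

Section 3.1 compares one round with a linear operator. Section 3.2 states the collapse results, and Section 3.3 shows that their scales are sharp.

### 3.1 One Round as a Push and a Pull

We identify a radial function with its profile. Let $P^+$ be the unit-time transition kernel of $|X_t|$ under the outward feedback $Nx/|x|$. Let $P^-$ be the kernel under the inward feedback $-Mx/|x|$, and set $P=P^+P^-$.

**Proposition 3.1 (Linear comparison).** *For every nondecreasing radial terminal cost $h$ of polynomial growth,*

$$E_1-P^+E_0-\tfrac12N^2\ \le\ \mathcal Th-Ph\ \le\ E_1+\tfrac12M^2. \tag{4}$$

*Proof.* A capped radius lies between the fully inward and fully outward radii driven by the same noise (Appendix A.2). Hence

$$P^-h\le \mathsf S_Mh\le P^-h+\tfrac12M^2, \tag{5}$$

and $P^-h$ is nondecreasing. Write the round as

$$\mathcal Th(y)=E_1(y)+\sup_{|v_t|\le N}\mathbb E_y\Big[\mathsf S_Mh(X_1)-E_0(X_1)-\frac12\int_0^1|v_t|^2dt\Big]. \tag{6}$$

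The outward feedback gives the lower bound. For the upper bound, drop the two nonpositive terms, apply (5), and compare with the outward radius. □

### 3.2 Collapse in Finitely Many Rounds

**Why the iteration fails.** When $M=N$, the chain with kernel $P$ stays within distance $M$ of the radius of an uncontrolled Brownian motion. After $k$ rounds, that radius has order $\sqrt{kd}$. The left side of (4) is large and positive beyond a radius of order $M$. The chain reaches this region after about $M^2/d$ rounds.

**Theorem 3.2 (Collapse).** *Consider (1)–(3) on $\mathbb R^d$.*

*(i) If $M\le N$, the law of $|X_1|$ under $\mathsf P_k$ converges weakly to the law of the terminal radius under the feedback $-Mx/|x|$. This limit has mean at most $Cd/M$.*

*(ii) For each $\varepsilon\in(0,1)$ there is $C$ such that, if $M\ge C\sqrt d$ and $0\le M-N\le d/(CM)$, then*

$$\boxed{\mathsf P_k\big(|X_1|\ge\varepsilon\sqrt d\big)\le\varepsilon\qquad\text{for all }k\ge CM^2/d.} \tag{7}$$

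*Both statements hold for every nondecreasing radial initialization with the regularity in Appendix A.1.*

The chi-square Chernoff bound gives $\mu_1(|x|<\varepsilon\sqrt d)\le\sqrt{ea}\,\varepsilon$. The terminal error in total variation is therefore at least $1-(1+\sqrt{ea})\varepsilon$. By part (i), the limiting terminal law tends to a point mass as a common cap grows.

Compactness restores convergence, but the limit is wrong.

**Theorem 3.3 (Geometric convergence to a collapsed limit).** *For each $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $M=N\ge C\sqrt d$, and use the energies (1) on a ball of radius $\ell\ge CM$. From every continuous initialization, $g_k$ converges geometrically, up to additive constants, to a unique fixed point. The optimal capped forward process of this fixed point, started from $\mu_0$, satisfies*

$$\Pr\big(|X_1|\ge\varepsilon\sqrt d\big)\le\varepsilon .$$

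*Another feedback with the same cap steers $\mu_0$ to within $e^{-cM^2}$ of $\mu_1$ in total variation.*

This example meets the compactness, kernel positivity, and endpoint conditions (A1)–(A3) of Anonymous (2027). Uncapped SPIM converges to the bridge on it.

Some of the failure persists without isotropy. Throughout, $Z\sim\mathcal N(0,I)$.

**Corollary 3.4 (Other endpoints).**

*(i) On $\mathbb R^d$, let $M=N$, and let $E_0,E_1,g_0$ be bounded below, with the regularity in Appendix A.1. Suppose that $E_0-\frac b2|x|^2$ is bounded above and $E_1-\frac a2|x|^2$ is bounded below, where $a>b>0$. Then the anchored costs are unbounded:*

$$\limsup_k\ k^{-1}\,\mathbb E\big[g_k(\sqrt2Z)-g_k(0)\big]>0 .$$

*(ii) Transport $\mathcal N(0,\operatorname{diag}(2,1))$ to $\mathcal N(0,\operatorname{diag}(1,2))$ from $g_0=E_1$, capping each coordinate by $M$ forward and by $N$ in reverse. For every choice of $M,N$, one coordinate of one direction has the limit in Theorem 3.2(i).*

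### 3.3 Accuracy Before Collapse and the Cap Gap

**Theorem 3.5 (Matching bounds).** *Consider (1)–(3) on $\mathbb R^d$, with $M\ge C\sqrt d$ and $M/2\le N\le M$. Then*

$$\|\mathsf P_k-\mathsf P_k^\infty\|_{\rm TV}\le e^{-cM^2} \tag{8}$$

*for all $k\le cM^2/d$. If also $M-N\ge Cd/M$, then (8) holds for all $k\le e^{cM^2}$.*

**What the two bounds show.** The uncapped iterates satisfy $\|\mathsf P_k^\infty-\mathsf P^\star\|_{\rm TV}\le C\sqrt d\,e^{-ck}$. With equal caps, SPIM therefore follows the convergent iteration at first and then leaves it permanently. Both the time $M^2/d$ and the gap $d/M$ in Theorem 3.2 are optimal up to constants.

**Proofs in the supplement.** Appendix A records standard facts. Appendix B proves Theorems 3.2 and 3.3 and Corollary 3.4. Appendix C proves Theorem 3.5.

## 4 Conclusion

The guarantee for SPIM does not extend to solvers that are optimal within a capped class, even when that class reproduces the bridge with exponentially small error. Between isotropic Gaussians, early stopping or a small gap in favor of the contracting direction preserves accuracy over the ranges in Theorem 3.5.

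These results concern a reversible Brownian reference and exact capped values on the whole state space. They make no claim about particular trained networks. They also do not apply to a solver that reweights capped rollouts to recover the uncapped value.

## A Definitions and Standard Facts

We write $\Delta=M-N$ for the cap gap.

### A.1 Capped value functions

Terminal costs are locally Lipschitz, with gradients of polynomial growth. This class is preserved by $\mathsf S_M$.

We use the standard verification theorem for nondegenerate diffusions with a compact control set (Fleming & Soner, 2006, Chapter IV), and its Neumann version on the ball. The value $V(t,x)$ is continuous, and is $C^{1,2}$ for $t<1$. For every capped control, the process

$$V(t,X_t)+\frac12\int_0^t|u_r|^2dr$$

is a submartingale. It is a martingale for the clipped feedback $-\nabla V$. The value does not depend on the filtered probability space carrying $W$.

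By (2), $\mathcal T$ preserves pointwise order, commutes with additive constants, and maps radial functions to radial functions.

### A.2 Comparison of radii

The radius $\rho_t=|X_t|$ satisfies

$$d\rho_t=dA_t+dB_t+\frac{d-1}{2\rho_t}\,dt+dL^0_t-dL^\ell_t .$$

Here $A$ is the integrated radial control and $B$ is a scalar Brownian motion. The reflection term $L^0$ occurs only for $d=1$, and $L^\ell$ only on the ball.

Take two solutions driven by the same $B$. While $\rho>\rho'$, the Bessel drift and the reflection terms can only reduce their difference. So if $\rho>\rho'$ on $(\sigma,t]$, then

$$(\rho-\rho')_t\le(\rho-\rho')_\sigma+(A-A')_t-(A-A')_\sigma. \tag{9}$$

In particular, a smaller starting radius and a smaller radial control give a smaller radius at all times.

## B Proof of Collapse

We show that the iterates from zero gain a large amount in every late round, and that such a gain forces a steep terminal cost. Sections B.1–B.3 apply to both state spaces.

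### B.1 The iteration preserves steepness

For radial functions, write $f\succeq f'$ when $f-f'$ is nondecreasing.

**Lemma B.1.** *Each $\mathsf S_M$ preserves $\succeq$, and hence so does $\mathcal T$. Moreover, $E_0\succeq\mathsf S_NE_0$.*

*Proof.* Let $f\succeq f'$ have values $V,V'$, and let $|x|>|x'|$. Run the optimal process $X$ for $f$ from $x$, and independently the optimal process $X'$ for $f'$ from $x'$. Let $\sigma$ be the first time their radii meet, or $1$ if they do not. In either case,

$$V(\sigma,X_\sigma)+V'(\sigma,X'_\sigma)\ge V'(\sigma,X_\sigma)+V(\sigma,X'_\sigma).$$

Add both control costs up to $\sigma$ and take expectations. The martingale property on the left and the submartingale property on the right give

$$V(0,x)+V'(0,x')\ge V'(0,x)+V(0,x').$$

This proves the first claim, for any time horizon.

Now let $V$ be the value for $E_0$. It is radially nondecreasing at every time, so the optimal control from $x'$ is radial, with signed size $\alpha_t\le0$. From $x$, use the same radial control and radial noise until $\sigma$. Up to that time,

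$$d(\rho^2-\rho'^2)=2(\rho-\rho')(\alpha\,dt+dB)-2\ell\,dL^\ell,$$

so $\rho^2-\rho'^2$ is a supermartingale. The control costs agree. Therefore

$$V(0,x)-V(0,x')\le\tfrac b2\,\mathbb E[\rho_\sigma^2-\rho_\sigma'^2]\le E_0(x)-E_0(x').\qquad\square$$

Set $h_k=\mathcal T^k0$ and $\lambda_k=h_{k+1}(0)-h_k(0)$. The lemma gives $h_1\succeq E_1-E_0\succeq0$. Thus $h_{k+1}\succeq h_k\succeq0$ for all $k$, and $g_k\succeq h_k$ whenever $g_0\succeq0$.

Since $h_{k+1}-h_k$ is nondecreasing, it is at least $\lambda_k$ everywhere. Applying $\mathcal T$ to this inequality shows that $\lambda_k$ is nondecreasing. In summary,

$$h_{k+1}\ge h_k+\lambda_k,\qquad \lambda_{k+1}\ge\lambda_k\ge h_k(0)/k. \tag{10}$$

### B.2 The gain per round grows

Radial comparison gives $P^+E_0(r)\le\frac b2(r+N+\sqrt d)^2$. Since $a>b$, Proposition 3.1 implies

$$h_{k+1}(r)\ge Ph_k(r)+cr^2-C(N^2+d).$$

Start $\rho$ at zero and alternate the radial controls $+N$ and $-M$ on unit time intervals. Then $(\rho_{2j})_j$ has kernel $P$. Iterating the last inequality yields

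$$h_k(0)\ge c\sum_{j<k}\mathbb E\rho_{2j}^2-Ck(N^2+d).$$

Let $\beta$ be the uncontrolled radius with the same start and noise. For $\sigma\le2j$ we have $A_\sigma-A_{2j}\le M+j\Delta_+$. Hence (9) gives $\beta_{2j}\le\rho_{2j}+M+j\Delta_+$. With (10), we obtain

$$\lambda_k\ge\frac ck\sum_{j<k}\mathbb E\beta_{2j}^2-C\big(M^2+N^2+d+k^2\Delta_+^2\big). \tag{11}$$

On $\mathbb R^d$, $\mathbb E\beta_{2j}^2=2jd$. On the ball, convergence to the uniform law gives $\mathbb E\beta_{2j}^2\to d\ell^2/(d+2)\ge\ell^2/3$.

### B.3 A large gain forces concentration

Write $\bar P(r,z)=P(r,(z,\infty))$. Fix interior radii $0<r_0<r_1$ with midpoint $m$, and put

$$\omega=\bar P(r_1,m)-\bar P(r_0,m).$$

**Lemma B.2.** *We have $\omega>0$, and*

$$h_{k+1}(r_1)-h_{k+1}(r_0)\ge\omega\lambda_k-C(r_1^2+M^2+N^2+d). \tag{12}$$

*Proof.* Let $I_0<I_1$ be disjoint intervals. Run independent radial processes for one round from $r_0$ and $r_1$. Exchanging them when they meet gives the Karlin–McGregor identity: the determinant

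$$P(r_0,I_0)P(r_1,I_1)-P(r_0,I_1)P(r_1,I_0)$$

is the probability that they end in $I_0$ and $I_1$, respectively, without meeting.

For $I_0=[0,m]$ and $I_1=(m,\infty)$, the determinant equals $\omega$. It is positive because both paths stay near their starting radii with positive probability. For $I_0=(m,z]$ and $I_1=(z,\infty)$, its nonnegativity gives

$$\bar P(r_0,z)\,\bar P(r_1,m)\le\bar P(r_0,m)\,\bar P(r_1,z).$$

Consequently, for $z\ge m$,

$$\bar P(r_1,z)-\bar P(r_0,z)\ge\omega\bar P(r_1,z)\ge\omega\bar P(m,z).$$

The left side is nonnegative for every $z$. Integrating it against $dh_k(z)$ gives

$$Ph_k(r_1)-Ph_k(r_0)\ge\omega\int_m^\infty\bar P(m,z)\,dh_k(z)\ge\omega\big(Ph_k(m)-h_k(m)\big).$$

By (4) and (10), the last bracket is at least $\lambda_k-E_1(m)-M^2/2$. Applying (4) at $r_0$ and $r_1$ proves (12). □

**Lemma B.3.** *Let $r_0=\varepsilon\sqrt d/2$ and $r_1=\varepsilon\sqrt d$. Suppose that $N\ge C\sqrt d$, that $0\le\Delta\le\varepsilon\sqrt d/16$, and, on the ball, that $\ell>3M$. Then $\omega\ge p_\varepsilon>0$, where $p_\varepsilon$ depends only on $\varepsilon$.*

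*Proof.* Drive both radii with the same $B$. Let $p_\varepsilon$ be the probability that $\sup_{t\le2}|B_t|\le\varepsilon/16$. On this event, until a reflection occurs, each radius is at least

$$\varepsilon\sqrt d/4+N\min(t,2-t).$$

Its accumulated Bessel drift is therefore at most

$$\frac dN\log\Big(1+\frac{4N}{\varepsilon\sqrt d}\Big)\le\frac{\varepsilon\sqrt d}{16}.$$

Both radii stay in $(0,3M]$, so no reflection occurs. Each ends within $3\varepsilon\sqrt d/16$ of its start. They thus end on opposite sides of $m$. Since the coupled radii are always ordered, $\omega\ge p_\varepsilon$. □

Now let $g\succeq0$, and let $\rho$ be the radius of its optimal forward process from $\mu_0$. Let $\bar\rho\le\rho$ be the fully inward radius with the same start and noise. By (5), $\mathbb E[g(\rho_1)-g(\bar\rho_1)]\le M^2/2$. Markov's inequality gives

$$\Pr(\rho_1\ge r_1)\le\Pr(\bar\rho_1>r_0)+\frac{M^2}{2\,(g(r_1)-g(r_0))}. \tag{13}$$

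Above the level $d/M$, the drift of $\bar\rho$ is at most $-M/2$. Considering its last visit below that level gives

$$\bar\rho_1\le\max\Big\{|X_0|+B_1-\tfrac M2,\ \ \tfrac dM+\sup_{\sigma\le1}\big(B_1-B_\sigma-\tfrac M2(1-\sigma)\big)\Big\}.$$

The supremum has mean at most $1/M$. Also, $(z-M/2)_+\le z^2/(2M)$ and $\mathbb E|X_0|^2\le d/b$. Hence

$$\mathbb E\bar\rho_1\le Cd/M. \tag{14}$$

### B.4 Proof of Theorem 3.2

If $M\le N$, then (11) gives $\lambda_k\to\infty$. By (12) and $g_k\succeq h_k$, we have $g_k(r_1)-g_k(r_0)\to\infty$ for all $0<r_0<r_1$. Inequality (13) and $\rho_1\ge\bar\rho_1$ give weak convergence. Together with (14), this proves (i).

For (ii), take the radii of Lemma B.3 and set $k_0=\lceil LM^2/d\rceil$, with $L\ge1$. If the constant in the theorem is at least $2L$, then $k_0\Delta\le M$. Equations (10) and (11) give

$$\lambda_k\ge(c'L-C')M^2\qquad\text{for every }k\ge k_0,$$

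where $c',C'$ do not depend on $L$. Choose $L$ large in terms of $\varepsilon$. Lemmas B.2 and B.3 then give $g_k(r_1)-g_k(r_0)\ge M^2/\varepsilon$ for all $k>k_0$. The second term in (13) is at most $\varepsilon/2$. By (14), so is the first once $M/\sqrt d$ is large. □

### B.5 Proof of Theorem 3.3

The reflected heat kernel is at least some $\underline k>0$ times normalized volume. By Girsanov's theorem and Cauchy–Schwarz, every capped process, from every start, satisfies

$$\Pr(X_1\in I)\ge e^{-M^2}\underline k^2\operatorname{vol}(I)^2 .$$

Either $I$ or its complement has volume at least $1/2$. Any two capped terminal laws are therefore within $\tau=1-e^{-M^2}\underline k^2/4$ in total variation.

Using each problem's nearly optimal control in the other problem, we can bound $\mathsf S_Mf-\mathsf S_Mf'$ above and below by expectations of $f-f'$ under such laws. Thus

$$\operatorname{osc}(\mathsf S_Mf-\mathsf S_Mf')\le\tau\operatorname{osc}(f-f'),$$

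where $\operatorname{osc}=\sup-\inf$. Banach's theorem gives geometric convergence modulo constants. The fixed point is in particular the limit of $h_k$.

By (11), $\lim_k\lambda_k\ge c\ell^2-CM^2$. For large $\ell/M$, Lemmas B.2 and B.3 show that the fixed point increases by at least $M^2/\varepsilon$ between $r_0$ and $r_1$. Equations (13) and (14) prove collapse.

Finally, clip the linear feedback of the bridge on $\mathbb R^d$ (Appendix C.1). That bridge reaches the cap or the boundary with probability at most $e^{-cM^2}$. Restricting the endpoints to the ball changes them by at most $e^{-cM^2}$ in total variation. This proves the last claim. □

### B.6 Proof of Corollary 3.4

(i) The map (6) increases with $E_1$ and decreases with $E_0$. Hence $g_k\ge h_k-O(k)$, and Section B.2 gives $\liminf_k g_k(0)/k^2>0$.

In (6), the forward controller can answer with the constant control $-\int_0^1v_t\,dt$. This cancels the reverse displacement at no greater cost. Therefore

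$$g_{k+1}(0)\le E_1(0)-\inf E_0+\mathbb Eg_k(\sqrt2Z).$$

Subtracting $g_k(0)$ and summing over $k$ proves the claim.

(ii) The iteration separates by coordinates. If $M\le N$, apply Theorem 3.2(i) to the first coordinate. If $N\le M$, consider the reverse terminal costs $f_k=E_0-\mathsf S_Mg_k$ of the second coordinate. They satisfy (3) with the energies and caps exchanged. Lemma B.1 gives $f_0\succeq0$, so the theorem applies to them. □

## C Proof of Accuracy

We bound the difference between the capped and uncapped terminal costs by induction. The upper bound comes from an explicit forward response to every reverse control. The lower bound uses convexity.

### C.1 The uncapped iteration

Let $q=\frac\gamma2|x|^2$ with $\gamma>-1$. Put $s=1/(1+\gamma)$ and $\Phi_t=1/(1+\gamma(1-t))$. Then

$$\mathsf S_\infty q=\tfrac{1-s}2|x|^2+\tfrac d2\log(1+\gamma),$$

with optimal feedback $u^s(t,x)=-\gamma\Phi_tx$.

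For a bounded control $u$, let $K=\frac12\int_0^1|u_t-u^s(t,X_t)|^2dt$. Completing the square shows that its expected cost is $\mathsf S_\infty q(x)+\mathbb EK$. Solving the linear dynamics and using $\int_0^1\Phi_t^2dt=s$ gives

$$|X_1-\xi|^2\le2sK,\qquad \xi=sx+\int_0^1\Phi_t\,dW_t\sim\mathcal N(sx,sI). \tag{15}$$

The uncapped iterates $q_k$ are quadratic, up to constants. Their forward and reverse parameters obey

$$1/\tilde s_k=b+s_k,\qquad 1/s_{k+1}=a+\tilde s_k .$$

These parameters stay in a compact subset of $(0,\infty)$. Moreover,

$$s_k<1,\qquad \gamma_{k+1}>a-b,\qquad s_k\tilde s_k\le\kappa:=1/(1+b).$$

The map $s_k\mapsto s_{k+1}$ has derivative at most $(1+ab)^{-2}$. Its fixed point satisfies $s^2/b+s=1/a$, so it gives the bridge. Girsanov's theorem and Pinsker's inequality yield $\|\mathsf P_k^\infty-\mathsf P^\star\|_{\rm TV}\le C\sqrt d\,e^{-ck}$.

Fix a round and drop its index from $s,\tilde s,\gamma$. Set $e_k=g_k-q_k$ and $F=\mathsf S_Mg_k-\mathsf S_\infty q_k$. Let $\tilde K$ be the analogue of $K$ for the reverse parameter $\tilde s$. Then

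$$F(x)=\inf_{|u_t|\le M}\mathbb E_x[K+e_k(X_1)],\qquad e_{k+1}(y)=\sup_{|v_t|\le N}\mathbb E_y[F(X_1)-\tilde K]. \tag{16}$$

### C.2 The induction hypothesis

Choose $\theta\in(0,1)$ with $\kappa(1+\theta)\le1-3\theta$. Define

$$R=\delta M,\qquad D(y)=(|y|-R)_+,\qquad \chi_k(y)=\Lambda\sum_{j=0}^{k-1}(|y|-R-j\Delta)_+^2,\qquad \eta=e^{-c_0M^2}.$$

We choose the constants in this order: $\delta$ small, $\Lambda$ large, $\iota=\min(1,b\theta^2/4)$, $c_0$ small, and finally the constants $c\le c_0/2$ and $C$ of the theorem. For $k$ in the range of Theorem 3.5, we prove

$$-k\eta-\tfrac{\gamma_k}2D(y)^2\ \le\ e_k(y)\ \le\ k\eta+\mathbb E\chi_k(y+Z). \tag{17}$$

This holds at $k=0$. We need two estimates for the inductive step.

**Gaussian tails.** A Wiener integral on $[0,1]$ with a bounded deterministic scalar integrand exceeds a fixed multiple of $M$ in supremum norm with probability at most $e^{-c'M^2}$, once $M/\sqrt d$ is large. Call these events *negligible*. Every quantity integrated over one below has $L^2$ norm at most $(k+1)$ times a fixed polynomial in $M$. By Cauchy–Schwarz and the choice of constants, their total contribution to each estimate is at most $\eta/2$.

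**Smoothing.** In both ranges of Theorem 3.5,

$$\mathbb E\chi_k(y+\sqrt2Z)\le\chi_k(y)+D(y)^2+\iota R^2. \tag{18}$$

Indeed, the squared distance to a ball has a $2$-Lipschitz gradient. Smoothing therefore adds at most $2\Lambda kd$, which proves (18) for $k\le cM^2/d$.

For $\Delta>0$, at most $1+D(y)/\Delta$ summands are nonzero at $y$. Taylor's formula then bounds the increase by

$$C'\Lambda d\Big(1+\frac{D(y)+\sqrt d}{\Delta}\Big),$$

with $C'$ absolute. If $d/\Delta\le M/C$ and $M\ge C\sqrt d$ with $C$ large, Young's inequality gives (18).

### C.3 The upper bound

Assume (17) at round $k$. We use two kinds of forward control.

First, suppose $s|x|\le(1-\theta)R$. Follow $u^s$ until it reaches the cap, and use zero control afterwards. Before that time, the control equals $-\gamma(sx+\int_0^t\Phi\,dW)$. For small $\delta$, reaching the cap is therefore negligible. So is the event $|\xi+Z|>R$. Hence

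$$F(x)\le k\eta+\eta/2\qquad\text{if }s|x|\le(1-\theta)R. \tag{19}$$

Second, for any $x$ and any $y'$ with $|y'-x|\le M$, use the constant control $y'-x$. Direct evaluation, (18), and $\gamma d/2\le\iota R^2$ give

$$F(x)\le k\eta+\frac{|y'-sx|^2}{2s}+\chi_k(y')+D(y')^2+2\iota R^2. \tag{20}$$

Now fix a reverse control started at $y$. Write $x=X_1$ and $z=y+W_1$, so that $|x-z|\le N$. The reverse version of (15) gives

$$\tilde K\ge\frac{|x-\tilde\xi|^2}{2\tilde s},\qquad \tilde\xi=\tilde sz+\zeta,$$

where $\zeta$ is a Wiener integral with a bounded deterministic integrand. We claim that, path by path,

$$G:=F(x)-k\eta-\frac{|x-\tilde\xi|^2}{2\tilde s}\le\frac\eta2+\chi_{k+1}(z)+\Lambda|\zeta|^2\,\mathbf 1\{|\zeta|>\theta R\}. \tag{21}$$

Move $z$ toward the origin by $\min(\Delta,|z|)$ and call the result $y'$. Then $|y'-x|\le M$, $|y'|\le|z|$, and $\chi_k(y')=\chi_{k+1}(z)-\Lambda D(z)^2$. Since $1/\tilde s-s=b$, inequality (20) and Young's inequality give

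$$G\le\chi_{k+1}(z)-(\Lambda-1)D(z)^2-\tfrac b4|x|^2+C_1(|z|^2+|\zeta|^2)+2R^2, \tag{22}$$

where $C_1$ depends only on $a,b,\gamma_0$. Put $m=\max(D(z),|\zeta|)$. There are three cases.

1. **$m>\theta R$.** The last two terms of (22) are at most $C_2m^2$, where $C_2$ depends only on $C_1$ and $\theta$. Taking $\Lambda=C_2+1$ proves (21).

2. **$m\le\theta R$ and $|x|\ge M/2$.** Those terms are at most $(5C_1+2)R^2$. For small $\delta$, this is at most $bM^2/16\le\frac b4|x|^2$, which proves (21).

3. **$m\le\theta R$ and $|x|<M/2$.** If $s|x|\le(1-\theta)R$, apply (19). Otherwise, note that
$$|s\tilde\xi|\le\kappa(1+\theta)R+\theta R\le(1-2\theta)R,$$
so $|x-\tilde\xi|\ge\theta R$. The point $y'=s\tilde\xi$ is admissible in (20) when $\delta\le1/2$. It gives
$$G\le-\tfrac b2|x-\tilde\xi|^2+2\iota R^2\le0 .$$

The last term of (21) is supported on a negligible event. Taking expectations and using (16) proves the upper bound in (17) at round $k+1$.

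### C.4 The lower bound

Every $g_k$ is convex. Indeed, $\mathsf S_M$ preserves convexity because (2) is jointly convex in the start and the control process. Since $a>b$, equation (6) then expresses $g_{k+1}$ as a supremum of convex functions.

For any forward control, (15) gives $D(X_1)\le D(\xi)+\sqrt{2sK}$. Since $\gamma s=1-s$, Young's inequality yields

$$\tfrac\gamma2D(X_1)^2\le(1-\tfrac s2)K+CD(\xi)^2 .$$

The lower bound in (17) therefore implies

$$\mathbb E_x[K+e_k(X_1)]\ge\tfrac s2\,\mathbb EK-k\eta-C\,\mathbb ED(sx+\sqrt sZ)^2. \tag{23}$$

Dropping the first term gives a lower bound on $F(x)$.

For $|y|\le(1+\theta)R$, let the reverse controller follow $u^{\tilde s}$ until it reaches the cap $N\ge M/2$, and use zero control afterwards. Reaching the cap is negligible for small $\delta$. Since $|s\tilde sy|\le(1-3\theta)R$, so is the event $D(sX_1+\sqrt sZ)>0$. Thus (16) and (23) give

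$$e_{k+1}(y)\ge-(k+1)\eta\qquad\text{for }|y|\le(1+\theta)R.$$

At radius $(1-\theta/2)R$, Section C.3 gives $e_{k+1}\le(k+2)\eta$. The secant slope of $g_{k+1}$ between this radius and $(1+\theta)R$ is therefore at least

$$\gamma_{k+1}R\Big(1+\frac\theta4\Big)-\frac{(2k+3)\eta}{\theta R}\ \ge\ \gamma_{k+1}R .$$

By convexity, $g_{k+1}$ has at least this slope beyond $(1+\theta)R$. In that region, $q_{k+1}-\frac{\gamma_{k+1}}2D^2$ has slope exactly $\gamma_{k+1}R$. The lower bound in (17) thus holds everywhere at round $k+1$, which completes the induction.

### C.5 Proof of Theorem 3.5

For $|x|\le(1-\theta)R$, apply (19) and (23) to the optimal capped control. They give $\mathbb EK\le C(k+1)\eta$. By Girsanov's theorem, this bounds the relative entropy of $\mathsf P_k(\cdot\mid x)$ with respect to $\mathsf P_k^\infty(\cdot\mid x)$. The remaining starting states have $\mu_0$-mass at most $e^{-c'M^2}$. Pinsker's inequality gives

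$$\|\mathsf P_k-\mathsf P_k^\infty\|_{\rm TV}\le C\sqrt{(k+1)\eta}+e^{-c'M^2}.$$

In both ranges, $k\le e^{cM^2}$. Taking $c$ small enough proves (8). □
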